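# Necessary and Sufficient Conditions for Coherent Guaranteed Cost Control of Linear Quantum Systems with Quadratic Hamiltonian Uncertainty

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper considers guaranteed cost control, by an added Hamiltonian, of an open linear quantum system with a norm-bounded quadratic Hamiltonian perturbation. Existing sufficient conditions are replaced by necessary and sufficient conditions on the total damping $\kappa$. For constant or rate-bounded perturbations, a quadratic controller exists exactly when $\kappa>0$. Its optimal cost tends, as the control weight vanishes, to a value independent of the uncertainty. For perturbations that are arbitrary measurable functions of time, a quadratic controller exists exactly when $\kappa$ exceeds an explicit trace norm. Non-quadratic controllers overcome this threshold. If $\kappa>0$, one time-independent Hamiltonian gives a finite guaranteed cost for every uncertainty bound, over initial states with finite moments. If $\kappa\le0$, no Hamiltonian gives finite cost along trajectories with finite moments.

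## I. INTRODUCTION

Model uncertainty is a central concern in coherent quantum control, where the controller acts without measurement [2]. For uncertainty in the Hamiltonian, quantum versions of the small gain theorem and the Popov criterion were obtained in [3] and [4].

Xiang, Petersen and Dong [1, Theorems 3 and 4] turned these criteria into linear matrix inequality (LMI) designs of a quadratic controller Hamiltonian with a guaranteed cost. Their conditions are sufficient only. They also take the Lyapunov matrix to be a multiple of the identity, which requires at least as many field channels as modes (Remark 1). The later robust coherent designs known to us, such as [5], also give sufficient conditions.

More is known without uncertainty. Crauel, Damm and Ilchmann [6] showed that a matrix with negative trace can be stabilized by a fast rotation. Damm and Faßbender [7, Theorem 17] showed that the rotation can be chosen Hamiltonian, which settles nominal stabilizability. Our quadratic controllers use their idea of equalizing the damping and separating the frequencies. Rudnicki and Gneiting [8] derived the balance equations for covariance matrices that a quadratic Hamiltonian can hold stationary.

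In this paper, we determine exactly when a guaranteed cost controller exists. Let $\kappa$ be the total damping, $\Theta$ the commutation matrix, $E$ the uncertainty structure and $2/\gamma$ the uncertainty bound. Under the assumptions of Sections II and III, the conditions are as follows.

| Perturbation | Controller Hamiltonian | Necessary and sufficient condition |
|---|---|---|
| measurable in time | quadratic | $\kappa>\frac2\gamma\lVert E\Theta E^T\rVert_1$ (Theorem 3) |
| constant or rate-bounded | quadratic | $\kappa>0$ (Theorem 4) |
| measurable in time | general | $\kappa>0$ (Theorem 5) |

The first two conditions are attained by the small gain and scaled Popov inequalities with a full Lyapunov matrix. In the second case, the Popov bound also reaches the true optimal cost as the control weight tends to zero. The third case shows that non-quadratic controllers can succeed where all quadratic ones fail, and the controller depends only on the coupling operator. We do not determine the optimal cost at a fixed control weight.

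Sections II and III describe the systems and perturbations. Section IV gives upper and lower bounds on the cost, and Section V contains the design theorems. Section VI revisits the example of [1], and Section VII concludes.

## II. QUANTUM SYSTEMS

We consider an open quantum system $(S,L,H)$ with $H=H_1+H_2+H_3$. The three terms are the nominal, perturbation and controller Hamiltonians. The generator and the master equation for the state $\xi$ are

$$
\begin{aligned}
\mathcal G(X)&=-i[X,H]+\tfrac12L^\dagger[X,L]+\tfrac12[L^\dagger,X]L,\\
\dot\xi&=-i[H,\xi]+\sum_\ell L_\ell\xi L_\ell^\dagger-\tfrac12(L^\dagger L\xi+\xi L^\dagger L).
\end{aligned}\tag{1}
$$

Let $a=(q+ip)/\sqrt2$ be a vector of $n$ annihilation operators, and put

$$
x=\begin{bmatrix}q\\p\end{bmatrix},\qquad \Theta=\begin{bmatrix}0&I\\-I&0\end{bmatrix}.
$$

The passage from the variables $(a,a^\#)$ of [1] to $x$ is unitary. It turns $J=\mathrm{diag}(I,-I)$ into $i\Theta$, and the structured Hermitian matrices of [1] into real symmetric matrices. We write $\|\cdot\|$, $\|\cdot\|_1$ and $\|\cdot\|_2$ for the operator, trace and Hilbert–Schmidt norms.

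The nominal system is

$$
H_1=\tfrac12x^TMx,\qquad L=N_1a+N_2a^\#=Nx\ne0,
$$

where $M$ is real symmetric and $N\in\mathbb C^{m\times2n}$. Define

$$
F=\Theta(M+\operatorname{Im}N^\dagger N),\qquad D=\Theta(\operatorname{Re}N^\dagger N)\Theta^T,
$$

and the *total damping*

$$
\kappa=-\operatorname{Tr}F=\operatorname{Tr}(N_1^\dagger N_1-N_2^\dagger N_2)=\sum_\ell[L_\ell,L_\ell^\dagger].\tag{2}
$$

If $H_2+H_3=\frac12x^TGx$, the mean $\bar x=\langle x\rangle$ and the second moment matrix $\Sigma=\operatorname{Re}\langle xx^T\rangle$ obey the standard equations (see, e.g., [8])

$$
\dot{\bar x}=A\bar x,\qquad \dot\Sigma=A\Sigma+\Sigma A^T+D,\qquad A=F+\Theta G.\tag{3}
$$

For general Hamiltonians we use the number basis $|u\rangle$, $u\in\mathbb N_0^n$. Let $\Lambda=1+a^\dagger a$, with eigenvalues $\Lambda_u=1+\sum_ju_j$. We adopt three conventions.

- A Hamiltonian is a Hermitian matrix with entries measurable in $t$ and polynomially bounded in $\Lambda_u,\Lambda_v$, locally uniformly in $t$.
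- A state is *regular* if all moments $\langle\Lambda^s\rangle$ are finite.
- A *trajectory* is a family of states that solves (1) entrywise and has each moment locally bounded in $t$.

Since $|\xi_{uv}|^2\le\xi_{uu}\xi_{vv}$, the entries of a trajectory decay faster than any power. This justifies the rearrangements and termwise differentiations below. The Appendix shows that each regular state starts a unique trajectory under the controllers we construct.

A *frame* is a change of variables $x=U\tilde x$ with $U$ real and $U\Theta U^T=\Theta$. It acts by

$$
F\mapsto U^{-1}FU,\qquad D\mapsto U^{-1}DU^{-T},\qquad M\mapsto U^TMU,\qquad N\mapsto NU.
$$

The matrix $\Sigma$ transforms like $D$, other quadratic forms like $M$, and other linear forms like $N$. We keep the same symbols in every frame.

Let $\Pi_j$ be the orthogonal projection onto the coordinates $(q_j,p_j)$. In a given frame, put $\alpha_j=(N_1^\dagger N_1)_{jj}$ and $\beta_j=(N_2^\dagger N_2)_{jj}$. The damping and diffusion of mode $j$ are

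$$
\kappa_j=-\operatorname{Tr}(\Pi_jF)=\alpha_j-\beta_j,\qquad d_j=\operatorname{Tr}(\Pi_jD)=\alpha_j+\beta_j.\tag{4}
$$

We have $\sum_j\kappa_j=\kappa$. Also, $\operatorname{Tr}(\Pi_j\Theta G)=0$ for every symmetric $G$.

We use Williamson's theorem [9]: for $Y>0$ there is a symplectic $U$ with $U^TYU=\sum_j\nu_j\Pi_j$, where $\nu_j>0$ and $\pm i\nu_j$ are the eigenvalues of $\Theta Y$. We also use two algebraic facts.

**Lemma 1** (a weak form of [7, Theorem 9]). *For every real $2n\times2n$ matrix $Y$, there is an orthogonal symplectic $U$ with $\operatorname{Tr}(\Pi_jU^TYU)=\frac1n\operatorname{Tr}Y$ for all $j$.*

*Proof:* The form $\phi(z)=z^TYz+(\Theta z)^TY\Theta z$ is invariant under $\Theta$, so it is a Hermitian form on $\mathbb R^{2n}\cong\mathbb C^n$. The orthogonal symplectic matrices are the unitary maps of $\mathbb C^n$, and $\operatorname{Tr}(\Pi_jU^TYU)=\phi(Ue_j)$. Take the vectors $Ue_j$ to be the discrete Fourier transform of an orthonormal eigenbasis of $\phi$. $\Box$

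**Lemma 2.** *Let $\Omega=\sum_j\omega_j\Pi_j$ with distinct $\omega_j>0$. On symmetric matrices, define*

$$
\mathcal C(X)=(\Theta\Omega)^TX+X\Theta\Omega.
$$

*The kernel of $\mathcal C$ is spanned by the $\Pi_j$, and its range is the orthogonal complement of the kernel. Hence, for each symmetric $Y$, some symmetric $X$ satisfies*

$$
Y+\mathcal C(X)=\tfrac12\sum_j\operatorname{Tr}(\Pi_jY)\Pi_j.
$$

*Proof:* The matrix $\Theta\Omega$ is antisymmetric, so $\mathcal C$ is skew-adjoint for the trace inner product. An element of the kernel commutes with $(\Theta\Omega)^2=-\Omega^2$ and is therefore block diagonal. Each symmetric $2\times2$ block commutes with a quarter turn, so it is scalar. $\Box$

## III. PERTURBATIONS OF THE HAMILTONIAN

For a given real matrix $E$, the perturbation is

$$
H_2(t)=\tfrac12x^TE^T\Delta(t)Ex,\qquad \Delta=\Delta^T,\qquad \|\Delta(t)\|\le\eta:=\frac2\gamma.\tag{5}
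$$

For $0\le\mu<\infty$, let $\mathcal W(\mu)$ be the set of such perturbations with $\Delta$ Lipschitz and $\|\dot\Delta\|\le\mu$. Let $\mathcal W(\infty)$ allow every measurable $\Delta$. The function $\Delta$ is deterministic, but it may be chosen with knowledge of the controller and the initial state.

The set $\mathcal W_3$ of [1] is $\mathcal W(0)$. The set $\mathcal W_4$ of [1], defined by $0\le\Delta\le\frac4\gamma I$, becomes $\mathcal W(0)$ when $\eta E^TE$ is absorbed into $M$. The results below therefore cover both sets.

## IV. PERFORMANCE ANALYSIS

For real symmetric $R>0$ and $\rho\ge0$, the cost is

$$
\mathcal J=\limsup_{T\to\infty}\frac1T\int_0^T\langle W\rangle\,dt,\qquad
W=x^TRx+\rho\sum_{j=1}^{2n}(i[H_3,x_j])^2.\tag{6}
$$

For a quadratic controller $H_3=\frac12x^TKx$, this gives $W=x^T(R+\rho K^2)x$, as in [1]. The *guaranteed cost* $\mathcal J_\mu(H_3)$ is the supremum of $\mathcal J$ over $\mathcal W(\mu)$ and over regular initial states.

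### A. An Upper Bound

For symmetric $K,P$ and scalars $\theta\ge0$, $\tau>0$, put $A_K=F+\Theta K$ and

$$
\mathcal Q=A_K^TP+PA_K+(\eta\tau+\theta\mu)E^TE+\frac\eta\tau B^TB,\qquad B=E(\Theta^TP+\theta A_K).
$$

When $\mu=\infty$, we require $\theta=0$ and set $\theta\mu=0$. The next result is the parameter-dependent Lyapunov argument of [10], [4] and [1], with a scaling and a rate term.

**Theorem 1.** *If*

$$
\mathcal Q+R+\rho K^2<0,\qquad P>\theta\eta E^TE,\tag{7}
$$

*then $H_3=\frac12x^TKx$ satisfies*

$$
\mathcal J_\mu(H_3)\le\lambda:=\operatorname{Tr}(PD)+\theta\eta\operatorname{Tr}(EDE^T).\tag{8}
$$

*Proof:* Let $P_\Delta=P+\theta E^T\Delta E>0$ and $A=A_K+\Theta E^T\Delta E$. The matrix $E^T\Delta E\Theta E^T\Delta E$ is antisymmetric, so

$$
A^TP_\Delta+P_\Delta A+\dot P_\Delta=A_K^TP+PA_K+E^T\Delta B+B^T\Delta E+\theta E^T\dot\Delta E\le\mathcal Q.
$$

Equations (3) and (7) give $\frac d{dt}\operatorname{Tr}(P_\Delta\Sigma)\le-\langle W\rangle+\lambda$. Integration proves (8). $\Box$

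The matrix $\mathcal Q$ changes by congruence under a change of frame. It is also homogeneous of degree one in $(P,\theta,\tau)$. Thus, once $\mathcal Q<0$ and $P>\theta\eta E^TE$ hold in some frame, rescaling $(P,\theta,\tau)$ solves (7) for any $R$ and $\rho$.

*Remark 1.* The small gain inequality of [1] is the case $\theta=0$ of (7). Its Popov inequality, with variables $P'$ and $\theta'$, is the case $\mu=0$, $\tau=\frac12$, $\theta=\theta'/2$, $P=P'+\theta\eta E^TE$, after the shift of Section III.

With a scalar Lyapunov matrix, each design of [1] implies $A+A^T<0$ for some $A=F+\Theta G$. Then $\kappa_1>0$ in every orthogonal frame, which means $N_1^\dagger N_1>N_2^TN_2^\#$. In particular, those designs need $m\ge n$.

### B. A Lower Bound

In each frame, put $r_j=\frac12\operatorname{Tr}(\Pi_jR)$. Define

$$
\lambda_*=\inf\Big\{\sum_{j=1}^n\frac{r_jd_j}{\kappa_j}\ :\ \text{frames with all }\kappa_j>0\Big\}.\tag{9}
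$$

This number depends only on $L$ and $R$. By Lemma 1, it is finite exactly when $\kappa>0$.

**Theorem 2.** *Suppose that $G$ is symmetric, $A=F+\Theta G$ is Hurwitz, and $A\Sigma+\Sigma A^T+D=0$. Then $\operatorname{Tr}(R\Sigma)\ge\lambda_*$.*

*Proof:* As a limit of second moment matrices, $\Sigma$ satisfies $\Sigma+\frac i2\Theta\ge0$, and hence $\Sigma>0$. Choose a frame with $\Sigma=\sum_j\nu_j\Pi_j$. Apply Lemma 1 within each group of modes sharing a value of $\nu_j$. This preserves $\Sigma$ and makes $\kappa_j$ constant on each group.

Pairing the Lyapunov equation with $\Pi_j$ gives the balance equations of [8],

$$
d_j=2\nu_j\kappa_j.
$$

Thus $\kappa_j\ge0$. Suppose that $\kappa_j=0$ on a group with projection $\Pi$ and value $\nu$. Then $\operatorname{Tr}(\Pi D)=0$, so $N\Pi=0$.

Let $\Pi'$ and $\nu'$ belong to another group, and put $Z=\Pi'(M+G)\Pi$. The $(\Pi',\Pi)$ block of the Lyapunov equation is $\nu\Theta Z=\nu'Z\Theta$. Taking norms gives $Z=0$. Therefore $A\Pi=\Pi\Theta(M+G)\Pi$, so $A$ has a nonzero invariant subspace on which its trace vanishes. This is impossible for a Hurwitz matrix.

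Hence all $\kappa_j>0$, and

$$
\operatorname{Tr}(R\Sigma)=\sum_j2r_j\nu_j=\sum_j\frac{r_jd_j}{\kappa_j}\ge\lambda_*.\qquad\Box
$$

## V. COHERENT GUARANTEED COST CONTROLLER DESIGN

### A. Quadratic Controllers and the Small Gain Approach

**Theorem 3.** *For any $R>0$ and $\rho\ge0$, the following are equivalent.*

1. *$\kappa>\dfrac2\gamma\|E\Theta E^T\|_1$.*
2. *The inequalities (7) have a solution with $\theta=0$.*
3. *Some constant quadratic controller has $\mathcal J_\infty(H_3)<\infty$.*
4. *Some quadratic controller with measurable, locally bounded $K(t)$ has $\mathcal J_\infty(H_3)<\infty$.*

The necessity part uses the following observation.

**Lemma 3.** *Let $H_3$ be quadratic. Suppose that, for some perturbation in $\mathcal W(\mu)$, the mean equation in (3) has a solution with $\limsup_{T\to\infty}\frac1T\int_0^T|\bar x|^2dt>0$. Then $\mathcal J_\mu(H_3)=\infty$.*

*Proof:* We have $\Sigma\ge\bar x\bar x^T$, and every multiple of $\bar x(0)$ is the mean of a coherent state. $\Box$

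*Proof of Theorem 3:* **1 ⇒ 2.** Apply Williamson's theorem to $E^TE+\varepsilon I$. In the resulting frame, $\operatorname{Tr}(E^TE)\le2\sum_j\nu_j$. As $\varepsilon\to0$, the right side tends to the sum of the moduli of the eigenvalues of $\Theta E^TE$. The nonzero eigenvalues of this matrix are those of the normal matrix $E\Theta E^T$, so the limit is $\|E\Theta E^T\|_1$.

Hence there is a frame with $\eta\operatorname{Tr}(E^TE)<\kappa$. In this frame,

$$
Y=F^T+F+\eta(E^TE+\Theta E^TE\Theta^T)
$$

has negative trace. By Lemma 1, a further orthogonal change of frame makes all $\operatorname{Tr}(\Pi_jY)$ equal. Take $\Omega$ and $X$ from Lemma 2, and set

$$
K=k\Omega,\qquad P=I+X/k,\qquad\theta=0,\qquad\tau=1.
$$

Since $\Theta\Omega$ is antisymmetric,

$$
\mathcal Q=Y+\mathcal C(X)+O(1/k)=\frac{\operatorname{Tr}Y}{2n}I+O(1/k).
$$

For large $k$ we have $\mathcal Q<0$ and $P>0$. Rescaling gives (7).

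**2 ⇒ 3** follows from Theorem 1, and **3 ⇒ 4** is immediate.

**4 ⇒ 1.** Suppose that $\kappa\le\eta\|V\|_1$, where $V=E\Theta E^T$. Put $O=V^T(VV^T)^{-1/2}$, with the inverse taken on the range of $V$. Then $O^T=-O$, $\|O\|\le1$ and $\operatorname{Tr}(OV)=\|V\|_1$.

Given any $K(t)$, consider the auxiliary system

$$
\dot{\bar x}=(F+\Theta K(t)+\eta\Theta E^TOE)\bar x.\tag{10}
$$

Its matrix has trace $\eta\|V\|_1-\kappa\ge0$. By Liouville's formula, its transition matrix $\Phi(t)$ has determinant at least one, so $\|\Phi(t)\|_2^2\ge2n$. Some column $\bar x(t)$ of $\Phi(t)$ therefore satisfies $\limsup\frac1T\int_0^T|\bar x|^2dt\ge1$.

Although $\eta O$ is not symmetric, an admissible perturbation reproduces its action on this solution. Put $z=E\bar x$ and

$$
\Delta(t)=\eta\,\frac{Ozz^T+zz^TO^T}{|z|^2},
$$

with $\Delta(t)=0$ when $z=0$. This function is measurable and symmetric. Since $Oz\perp z$, we have $\|\Delta\|\le\eta$ and $\Delta z=\eta Oz$. Thus $\bar x$ solves the mean equation for a perturbation in $\mathcal W(\infty)$, and Lemma 3 applies. $\Box$

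### B. Quadratic Controllers and the Popov Approach

Let $\mathcal J_\mu^*(\rho)$ be the infimum of $\mathcal J_\mu(H_3)$ over constant quadratic controllers. Let $\lambda_\mu(\rho)$ be the infimum of the bound (8) over solutions of (7).

**Theorem 4.** *Let $\mu<\infty$, and let $M$, $E$ and $\gamma$ be arbitrary.*

1. *For each $\rho\ge0$, the conditions $\kappa>0$, solvability of (7), and $\mathcal J_\mu^*(\rho)<\infty$ are equivalent.*
2. *If $\kappa>0$, then $\lambda_*\le\mathcal J_\mu^*(\rho)\le\lambda_\mu(\rho)$, and $\lambda_\mu(\rho)\to\lambda_*$ as $\rho\to0$.*
3. *If $\kappa>0$ and the infimum (9) is attained, then $\mathcal J_0^*(\rho)=\lambda_*+O(\sqrt\rho)$ as $\rho\to0$. For $\kappa>0$, it is attained whenever $D>0$.*

*Proof:* If $\mathcal J_\mu(H_3)<\infty$, Lemma 3 with $\Delta=0$ shows that $A_K$ is Hurwitz. Then $\kappa=-\operatorname{Tr}A_K>0$, and Theorem 2 gives $\mathcal J_\mu(H_3)\ge\lambda_*$.

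Conversely, let $\kappa>0$. Take a frame with all $\kappa_j>0$, and choose distinct $\omega_j>r_j/\kappa_j$. Apply Lemma 2 to $Y=F^T\Omega+\Omega F+R$, for which $\frac12\operatorname{Tr}(\Pi_jY)=r_j-\omega_j\kappa_j<0$. Set

$$
K=k\Omega,\qquad P=\Omega+X/k,\qquad\theta=\tau=1/k.\tag{11}
$$

The leading terms of $B$ cancel, leaving $B=B_0/k$ with $B_0=E(\Theta^TX+F)$. Substitution gives

$$
\mathcal Q+R=\sum_j(r_j-\omega_j\kappa_j)\Pi_j+\frac1k\Big(F^TX+XF+(\eta+\mu)E^TE+\eta B_0^TB_0\Big).\tag{12}
$$

For large $k$, this matrix is negative definite and $P>\theta\eta E^TE$. Rescaling and Theorem 1 prove part 1.

Without rescaling, the bound (8) equals $\sum_j\omega_jd_j+O(1/k)$. It can be brought arbitrarily close to $\lambda_*$ by choosing the frame, then the $\omega_j$, and then $k$. With these choices fixed, (7) holds for all small $\rho$. This proves part 2.

For part 3, work in a minimizing frame with $K=\Omega/\varepsilon$. For constant $\Delta$, put $F_\Delta=F+\Theta E^T\Delta E$. Write $\Sigma=\Sigma_0+\varepsilon\Sigma_1$, where $\Sigma_0\in\ker\mathcal C$ and $\Sigma_1\perp\ker\mathcal C$. The stationary Lyapunov equation becomes

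$$
-\mathcal C(\Sigma_1)+F_\Delta\Sigma+\Sigma F_\Delta^T+D=0.\tag{13}
$$

At $\varepsilon=0$, projection onto $\ker\mathcal C$ gives $\Sigma_0=\sum_j\frac{d_j}{2\kappa_j}\Pi_j$, and Lemma 2 then determines $\Sigma_1$. The same holds for any symmetric forcing term, so this linear system for $(\Sigma_0,\Sigma_1)$ is nonsingular. By compactness, its solution is smooth for $|\varepsilon|\le\varepsilon_0$, with derivatives bounded uniformly in $\Delta$.

With $I$ in place of $D$, the solution $\Sigma$ is positive definite for small $\varepsilon$. After reducing $\varepsilon_0$, Lyapunov's theorem shows that the closed loop is Hurwitz for $0<|\varepsilon|\le\varepsilon_0$, for either sign of $\varepsilon$.

Theorem 2 now shows that $f(\varepsilon,\Delta)=\operatorname{Tr}(R\Sigma)$ satisfies $f(\varepsilon,\Delta)\ge\lambda_*=f(0,\Delta)$ on both sides of zero. Hence $\partial_\varepsilon f(0,\Delta)=0$, and

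$$
\mathcal J_0(H_3)\le\lambda_*+O(\varepsilon^2)+O(\rho/\varepsilon^2).
$$

Take $\varepsilon=\rho^{1/4}$.

Finally, $d_j\ge\kappa_j$, so the sum in (9) is at least $\frac12\operatorname{Tr}(U^TRU)$. A minimizing sequence of frames therefore has a convergent subsequence. If $D>0$, each $r_jd_j$ has a positive limit along it. Each $\kappa_j$ must then also have a positive limit, and the infimum is attained. $\Box$

*Remark 2.* For constant $\Delta$, robust stability alone also follows by adapting the eigenvalue argument of [7]. Theorem 4 adds the Popov certificate, rate-bounded perturbations and the optimal cost. By (12), a gain $k$ proportional to $1+\eta+\mu$ suffices. In the orthogonal frame of Lemma 1, the controller consists only of detunings and beam-splitter couplings.

### C. Non-Quadratic Controllers

The perturbation in the proof of Theorem 3 follows the oscillation of the closed loop. We now give the transitions between number states widely separated frequencies, so that a bounded function of time cannot drive many of them strongly at once. Growing spectral gaps are known to limit energy growth in closed systems with smooth forcing [11]. Here the forcing is only measurable, and the argument relies on dissipation.

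**Theorem 5.**

1. *If $\kappa\le0$, then every trajectory, under any Hamiltonian, has $\mathcal J=\infty$.*
2. *If $\kappa>0$, there is a time-independent Hamiltonian $H_3$, depending only on $L$ and satisfying $0\le H_3\le C\Lambda^{7n+4}$ for a constant $C$, such that $\mathcal J_\infty(H_3)<\infty$ for all $M,E,\gamma,R,\rho$.*
3. *If $\kappa>0$ and $n=1$, one may take $H_3=\chi(a^\dagger a)^{10}$ with any $\chi>0$.*

The proof rests on two lemmas. The first is a standard purity identity (cf. [12]). The second adapts the greedy construction of Sidon sequences [13].

**Lemma 4.** *Every Hermitian solution of (1) whose entries decay rapidly, locally uniformly in time, satisfies*

$$
\frac d{dt}\|\xi\|_2^2=\kappa\|\xi\|_2^2-\sum_\ell\|[L_\ell,\xi]\|_2^2.\tag{14}
$$

*Proof:* The Hamiltonian contributes nothing, so the left side is $2\sum_\ell\operatorname{Tr}(\xi L_\ell\xi L_\ell^\dagger-\xi^2L_\ell^\dagger L_\ell)$. Expand the commutators on the right and use (2). $\Box$

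**Lemma 5.** *There are numbers $0\le h_u\le C\Lambda_u^{7n+4}$ such that*

$$
\Big|\sum_uz_uh_u\Big|\ge\max_{z_u\ne0}\Lambda_u^{4n+4}\tag{15}
$$

*for every nonzero integer family $(z_u)$ with $\sum_u|z_u|\le4$.*

*Proof:* Choose the $h_u$ one at a time, in order of nondecreasing $\Lambda_u$. Fewer than $\Lambda_u^n$ indices precede $u$, so $O(\Lambda_u^{3n})$ families have $u$ as their last nonzero index. Each excludes an interval of values of $h_u$ of length at most $2\Lambda_u^{4n+4}$. For large $C$, these intervals do not cover $[0,C\Lambda_u^{7n+4}]$. $\Box$

*Proof of Theorem 5, part 1:* Let $q'\ne0$ be one of the quadratures $\frac12(L_\ell+L_\ell^\dagger)$ or $\frac1{2i}(L_\ell-L_\ell^\dagger)$. Then $\|[q',\xi]\|_2\le\|[L_\ell,\xi]\|_2$, and (14) gives

$$
\int_0^\infty\|[q',\xi]\|_2^2\,dt\le1.
$$

For each $e$, the norm $\|[q',\xi]\|_2$ is bounded away from zero on regular states with $\langle\Lambda\rangle\le e$. Indeed, these states form a relatively compact set in trace norm, and

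$$
\|e^{i\phi q'}\xi e^{-i\phi q'}-\xi\|_2\le|\phi|\,\|[q',\xi]\|_2.
$$

If the bound failed, a limit state would be invariant under every $e^{i\phi q'}$. The quadrature conjugate to $q'$ would then have a translation-invariant probability distribution, which is impossible.

Thus $\{t:\langle\Lambda\rangle\le e\}$ has finite measure for every $e$. Since $x^TRx$ dominates a positive multiple of $\Lambda$, the cost is infinite. $\Box$

*Proof of Theorem 5, part 2:* By Lemma 1, choose an orthogonal frame with $\kappa_j=\kappa/n$. This leaves $\Lambda$ unchanged. In the number basis of this frame, set

$$
H_3=\sum_uh_u|u\rangle\langle u|,
$$

with $h_u$ from Lemma 5.

Say that a matrix has *order* $s$ if its $(u,v)$ entry is $O(\Lambda_u^s)$ and vanishes when $\sum_j|u_j-v_j|>2$. A Hermitian matrix of order $s$ is bounded by a multiple of $\Lambda^s$. The operator $W$ has order $s=14n+9$, so it suffices to bound the time average of

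$$
y(t)=\langle\Lambda^s\rangle.
$$

Below, $c$ and $C$ denote positive constants independent of $T$, $\Delta$ and the initial state.

**Step 1: a moment inequality.** The operator $H_3$ commutes with $\Lambda$, so $\mathcal G(\Lambda^s)$ has order $s$. Its diagonal entries are

$$
\begin{aligned}
&\sum_j\Big(\alpha_ju_j[(\Lambda_u-1)^s-\Lambda_u^s]+\beta_j(u_j+1)[(\Lambda_u+1)^s-\Lambda_u^s]\Big)\\
&\qquad=-\frac{s\kappa}n\Lambda_u^s+O(\Lambda_u^{s-1}).
\end{aligned}
$$

Its off-diagonal part is affine in $\Delta(t)$. It is therefore a combination, with bounded coefficients, of finitely many *constant* matrices $Y_r$ of order $s$ with zero diagonal. Hence $\dot y\le-cy+C+C\sum_r|\langle Y_r\rangle|$, and Young's inequality gives

$$
\frac d{dt}y^2\le-cy^2+C+C\sum_r|\langle Y_r\rangle|^2.\tag{16}
$$

**Step 2: averaging.** Put $b=(2s-1)/4$ and define

$$
\sigma=\Lambda^b\xi\Lambda^b,\qquad\Psi=\|\sigma\|_2^2,\qquad Q=\sum_{u\ne v}\Lambda_u|\sigma_{uv}|^2,
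$$

$$
\mathcal B(T)=\Psi(0)+\Psi(T)+\int_0^T\Psi\,dt.
$$

Since $\sigma\ge0$, Jensen's inequality gives

$$
\Psi\le(\operatorname{Tr}\sigma)^2=\langle\Lambda^{s-1/2}\rangle^2\le y^{2-1/s}.\tag{17}
$$

Write $\tilde X=\Lambda^bX\Lambda^{-b}$, $H_0=H_1+H_2$ and $\Gamma=L^\dagger L$. On the band of nonzero entries, $\tilde X_{uv}=X_{uv}(1+O(1/\Lambda_u))$. Equation (1) becomes

$$
\dot\sigma=-i[H_3,\sigma]-i(\tilde H_0\sigma-\sigma\tilde H_0^\dagger)+\sum_\ell\tilde L_\ell\sigma\tilde L_\ell^\dagger-\tfrac12(\tilde\Gamma\sigma+\sigma\tilde\Gamma^\dagger).\tag{18}
$$

To a product $g=\overline{\sigma_{uv}}\sigma_{u'v'}$, associate

$$
\omega=h_u-h_v-h_{u'}+h_{v'},\qquad w=\max(\Lambda_u,\Lambda_v,\Lambda_{u'},\Lambda_{v'}).
$$

Every entry of $\sigma$ has modulus at most $\sqrt\Psi$. Thus $|g|\le\Psi$, and (18) gives $|\dot g-i\omega g|\le Cw\Psi$. For $\omega\ne0$, integration yields

$$
\Big|\int_0^Tg\,dt\Big|\le\frac{Cw}{|\omega|}\mathcal B(T).
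$$

Call a sum $\mathcal N$ of such products *fast* if its coefficients are constant in time and $O(w)$, and all its terms satisfy $|\omega|\ge cw^{4n+4}$. At most $w^{4n}$ quadruples have a given value of $w$. Every fast sum therefore satisfies

$$
\Big|\int_0^T\mathcal N\,dt\Big|\le C\sum_{w\ge1}\frac{w^{4n+2}}{w^{4n+4}}\,\mathcal B(T)\le C\mathcal B(T).\tag{19}
$$

No derivative of $\Delta$ has been used.

**Step 3: dissipation controls $Q$.** By (18),

$$
\begin{aligned}
\tfrac12\dot\Psi={}&-i\operatorname{Tr}\big((\tilde H_0-\tilde H_0^\dagger)\sigma^2\big)\\
&+\sum_{\ell,u,v,u',v'}(\tilde L_\ell)_{uu'}\overline{(\tilde L_\ell)_{vv'}}\;\overline{\sigma_{uv}}\sigma_{u'v'}\\
&-\operatorname{Re}\sum_{u,u',v}\tilde\Gamma_{uu'}\,\overline{\sigma_{uv}}\sigma_{u'v}.
\end{aligned}\tag{20}
$$

The first line is at most $C\Psi$, because $\tilde H_0-\tilde H_0^\dagger$ has order zero.

In the second line, $u'$ is a nearest neighbor of $u$, and $v'$ is a nearest neighbor of $v$. Consider first the terms with both $u=v$ and $u'=v'$. The matrix with entries $\sum_\ell|(L_\ell)_{uu'}|^2$ has column sums $\Gamma_{u'u'}$ and, by (2), row sums $\Gamma_{uu}+\kappa$. Replacing $L$ by $\tilde L$ changes its nonzero entries by $O(1)$. Since $2\sigma_{uu}\sigma_{u'u'}\le\sigma_{uu}^2+\sigma_{u'u'}^2$, these terms total at most

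$$
\sum_u\Gamma_{uu}\sigma_{uu}^2+C\Psi.\tag{21}
$$

The remaining terms of the second line form a fast sum. If no index cancels in $\omega$, this follows directly from (15). Otherwise exactly one of $u=v$ and $u'=v'$ holds. Two indices then survive and all four lie within distance two, so (15) again gives $|\omega|\ge cw^{4n+4}$.

In the third line, the terms with $u'=u$ give $-\sum_{u,v}\Gamma_{uu}|\sigma_{uv}|^2$. Moreover,

$$
\Gamma_{uu}=\sum_j\big(\alpha_ju_j+\beta_j(u_j+1)\big)\ge\frac\kappa n(\Lambda_u-1).
$$

Together with (21), these terms contribute at most $-\frac\kappa nQ+C\Psi$.

The terms with $u'\ne u$ are split using a constant $C_0\ge4$.

- If $\Lambda_v>C_0\Lambda_u$, then $v\notin\{u,u'\}$ and $|\tilde\Gamma_{uu'}|\le C\Lambda_v/C_0$. These terms total at most $CQ/C_0$ in modulus, with $C$ independent of $C_0$. Fix $C_0$ so that this is at most $\frac\kappa{2n}Q$.
- If $\Lambda_v\le C_0\Lambda_u$, then $w\le C_0\Lambda_u$ and $\omega=h_u-h_{u'}$. By (15), these terms form a fast sum.

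We have shown that $\frac12\dot\Psi\le-\frac\kappa{2n}Q+C\Psi+\operatorname{Re}\mathcal N$ with $\mathcal N$ fast. By (19),

$$
\int_0^TQ\,dt\le C\mathcal B(T).\tag{22}
$$

**Step 4: closing the estimate.** We can write $\langle Y_r\rangle=\sum c_{uv}\sigma_{uv}$, where the sum is over $u\ne v$ within distance two and $|c_{uv}|\le C\Lambda_u^{1/2}$. Expand $|\langle Y_r\rangle|^2$. The terms with $(u,v)=(u',v')$ total at most $CQ$.

The other terms form a fast sum. Indeed, a cancellation in $\omega$ means that exactly one of $u=u'$ and $v=v'$ holds. Two indices then survive, and all four lie within distance four. Thus (19) and (22) give

$$
\int_0^T|\langle Y_r\rangle|^2dt\le C\mathcal B(T).
$$

Integrating (16), we obtain

$$
y(T)^2+c\int_0^Ty^2dt\le y(0)^2+CT+C\mathcal B(T).
$$

By (17), $\Psi\le\varepsilon y^2+C_\varepsilon$ for every $\varepsilon>0$. For small $\varepsilon$, the resulting terms in $y(T)^2$ and $\int_0^Ty^2dt$ are absorbed by the left side. Hence

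$$
\int_0^Ty^2dt\le C\big(1+y(0)^2+T\big).
$$

The limit superior of the time average of $y$ is therefore bounded independently of $\Delta$ and the initial state. $\Box$

*Proof of Theorem 5, part 3:* Condition (15) was used only to verify $|\omega|\ge cw^{4n+4}=cw^8$ in the three fast sums. For $n=1$, the operators $L_\ell$ change $u$ by one. The $Y_r$ and the off-diagonal part of $\Gamma$ change $u$ by two.

Put $h_u=\chi u^{10}$ and $f_d(j)=h_{j+d}-h_j$ for $d\in\{1,2\}$. Up to sign, each frequency that occurs has one of the forms

$$
f_d(j),\qquad f_d(j)+f_d(j')\ \ (j\ge j'),\qquad f_d(j)-f_d(j')\ \ (j>j'),
$$

with $w\le C(j+1)$. The function $f_d$ is increasing and satisfies $f_d(j)\ge\chi(j+1)^9$. For $j\ge1$, it also satisfies $f_d(j)-f_d(j-1)\ge\chi j^8$. Each frequency is therefore at least $cw^8$ in modulus. $\Box$

## VI. ILLUSTRATIVE EXAMPLE

Consider the degenerate parametric amplifier of [1], for which

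$$
n=1,\qquad L=\sqrt\kappa\,a,\qquad M=\begin{bmatrix}-1&1/2\\1/2&-1\end{bmatrix},\qquad E=I,\qquad\gamma=1.
$$

We take $R=I$. It was observed numerically in [1] that the small gain design requires $\kappa>4$. Since $\frac2\gamma\|\Theta\|_1=4$, Theorem 3 shows that no quadratic controller improves this range for $\mathcal W(\infty)$. By Theorem 5, the controller $\chi(a^\dagger a)^{10}$ has finite guaranteed cost over that same set for every $\kappa>0$.

For constant perturbations, Theorem 4 gives a quadratic controller for every $\kappa>0$. The optimal cost satisfies

$$
\mathcal J_0^*(\rho)=1+4\sqrt\rho+o(\sqrt\rho)\qquad(\rho\to0).\tag{23}
$$

To verify this, write $M+K+\Delta=\omega I+\epsilon Z$, where $Z$ is symmetric and traceless with $\|Z\|=1$. Solving the stationary equation in (3) gives

$$
\operatorname{Tr}\Sigma=1+\frac{4\epsilon^2}{\kappa^2+4\omega^2-4\epsilon^2},
$$

and the closed loop is Hurwitz exactly when the denominator is positive.

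For the upper bound, take $K=kI-M$ with $k^2=2/\sqrt\rho$. Then $|\epsilon|\le2$ and $|\omega-k|\le2$. The cost is at most $(1+\rho\|K\|^2)\operatorname{Tr}\Sigma\le1+4\sqrt\rho+o(\sqrt\rho)$.

For the lower bound, take any $K$ with guaranteed cost at most $1+5\sqrt\rho$, and put $k=\frac12\operatorname{Tr}K$. A traceless $\Delta$ can make $|\epsilon|\ge2$, while $\omega=k-1$. Since $\operatorname{Tr}\Sigma\to1$ and $\det\Sigma\ge\frac14$, we have $\Sigma\to\frac12I$. As $\operatorname{Tr}K^2\ge2k^2$, the cost is at least

$$
1+\frac{16}{\kappa^2+4(k-1)^2}+(1-o(1))\rho k^2.
$$

This forces $|k|\to\infty$, and the arithmetic–geometric mean inequality completes the proof of (23). The exponent in part 3 of Theorem 4 is therefore sharp.

Finally, take $n\ge2$ modes with the single channel $L=\sqrt\kappa\,a_1$, and let $E=R=I$. By Remark 1, both LMIs of [1] are infeasible for all parameter values. In contrast, Theorem 3 gives a quadratic controller for $\mathcal W(\infty)$ exactly when $\kappa>4n/\gamma$, and Theorem 4 gives one for constant perturbations whenever $\kappa>0$. The frame of Lemma 1 has $r_j=1$ and $d_j=\kappa_j$, so the limiting cost $\lambda_*$ is the vacuum value $n$.

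## VII. CONCLUSION

We have obtained exact existence conditions for guaranteed cost controller Hamiltonians under norm-bounded quadratic uncertainty. Among quadratic controllers, the small gain inequality is exact for measurable perturbations. The scaled Popov inequality is exact for rate-bounded perturbations and yields the optimal cost as the control weight vanishes. A non-quadratic controller handles measurable perturbations of every size whenever the total damping is positive.

Open questions include the optimal cost at a fixed control weight, the efficient evaluation of (9) for many modes, and whether a Kerr nonlinearity can replace the high-order controller of Theorem 5.

## APPENDIX

We prove existence and uniqueness of trajectories when $H$ is the sum of a quadratic Hamiltonian with measurable, locally bounded coefficients and a constant, polynomially bounded diagonal matrix.

Compress $H$, the $L_\ell$ and a regular initial state to the span of $\{|u\rangle:\Lambda_u\le w\}$. The resulting finite-dimensional master equation preserves positivity and trace. The compressed generator maps $\Lambda^s$ to a matrix of order $s$, uniformly in $w$. By Gronwall's inequality, each moment is bounded on bounded time intervals, uniformly in $w$.

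Each matrix entry is locally Lipschitz in $t$, uniformly in $w$. Hence a subsequence converges entrywise and locally uniformly as $w\to\infty$. The limit is positive, and the moment bounds show that it has unit trace and locally bounded moments. It solves (1), because the equation for each entry involves only finitely many entries.

Uniqueness follows by applying Lemma 4 and Gronwall's inequality to the difference of two trajectories.
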